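\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,pxfonts,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=0pt,topsep=4pt,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
\newcommand{\may}{\Diamondright}
\newcommand{\anyto}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\klone}{\texorpdfstring{KL$_1$}{KL1}}
\newcommand{\kltwo}{\texorpdfstring{KL$_2$}{KL2}}
\newcommand{\entails}{\models_{\mathrm{KL}_1}}
\newcommand{\derives}{\vdash_{\mathrm{KL}_1}}
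\newcommand{\derivesd}{\vdash^{\vee}_{\mathrm{KL}_1}}
\newcommand{\out}{\mathit{out}_1}
\newcommand{\nx}{\mathit{succ}}
\newcommand{\dil}{\mathit{dil}}
\newcommand{\st}{\mathit{st}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\KC}{\mathsf{KC}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\BD}{\mathsf{BD}_2}
\newcommand{\infr}[3]{\mbox{\rn{#1}}\;\dfrac{\;#2\;}{\;#3\;}}

\title{An Intuitionistic Completeness Theorem for KL$_1$\\
and a Hierarchy of Disjunctive Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans, Sergot and Stephenson gave a calculus for \klone, their logic of
Kantian imperatives and permissives. Presa, D'Asaro and Badino showed that it
is incomplete for preservation of outcomes, and repaired it. We ask what the
unrepaired calculus is complete for. Read a permission to do $t$ as the
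formula $\neg\neg t\to t$. We prove that the original calculus then derives
exactly the intuitionistic consequences, and the repaired one exactly the
consequences under weak excluded middle. There is also an operational answer:
for finite sets of rules, the original calculus is sound and complete for
preservation of \emph{dilemmas}, the points at which an agent cannot continue
without giving up one of several outcomes. Preserving dilemmas with at most
$k$ alternatives gives a strict hierarchy between the two calculi, and we
axiomatize each level by a colouring condition on transitivity. The
intermediate logics that induce a given level form an interval, which we
determine. Its least element is finitely axiomatizable only for the two
published calculi. Intermediate logics induce nothing strictly between levels
$1$ and $2$, and continuum many consequence relations between any later pair
of consecutive levels. We also show that the original calculus cannot be
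repaired by inferences with boundedly many premises, and that the original
calculus of \kltwo{} is incomplete.
\end{abstract}

\medskip
\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Permissives $\cdot$
Intuitionistic logic $\cdot$ Weak excluded middle $\cdot$ Completeness
$\cdot$ Hypergraph colouring

\section{Introduction}

The logic \klone{} of Evans, Sergot and Stephenson~\cite{ESS} (henceforth
ESS) concerns rules that govern acts. Once all acts in $B$ are being
performed, the imperative $B\must C$ demands some act in $C$, and the
permissive $B\may C$ allows each of them. A set of rules determines, for every
input, a set of possible outcomes, and it entails the rules whose adoption
would change none of these sets. ESS conjectured that their calculus derives
every entailed rule. Presa, D'Asaro and Badino~\cite{PDB} refuted the
conjecture with
\[
R_0=\{\top\may b\vee d,\ \ b\may c,\ \ d\may c,\ \ c\must b\vee d\},
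\qquad r_0=\top\may c .
\]
Here $R_0$ entails $r_0$ but does not derive it. They also showed that
relaxing the side condition of one inference rule, \rn{may-trans}, makes the
calculus complete for finite sets of rules.

This leaves the original calculus without a semantics that matches it. Its
side condition might be an accident of formulation, or it might protect
something that outcomes do not record. We show that the second is the case,
and that the two calculi are the ends of a single scale. The results are
these.
\begin{enumerate}
\item A family of calculi $\vdash_k$, for $1\le k\le\omega$, in which
  $\vdash_1$ is the repaired calculus and $\vdash_\omega$ is the original one
  (Section~\ref{sec:rules}).
\item A translation of rules into formulas under which the original calculus
  is exactly a fragment of intuitionistic logic, and the repaired calculus is
  the same fragment of the logic of weak excluded middle
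  (Sections~\ref{sec:soundness} and~\ref{sec:forks}).
\item An operational completeness theorem for every $k$. Two finite sets of
  rules are interderivable in $\vdash_k$ if and only if they present an agent
  with the same dilemmas of at most $k$ alternatives
  (Section~\ref{sec:dilemmas}). The case $k=1$ is the completeness theorem
  of~\cite{PDB}.
\item A description of all intermediate logics that induce $\vdash_k$. There
  is a least one, and it is finitely axiomatizable exactly when $k=1$ or
  $k=\omega$. Intermediate logics induce no relation strictly between
  $\vdash_2$ and $\vdash_1$, and $2^{\aleph_0}$ relations between
  $\vdash_{k+1}$ and $\vdash_k$ for each finite $k\ge2$
  (Section~\ref{sec:intermediate}).
\item Two applications (Section~\ref{sec:consequences}). Adding sound
  inferences with boundedly many premises never makes the original calculus
  complete. The original calculus of \kltwo{} is incomplete, which answers a
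  question left open in~\cite{PDB}.
\end{enumerate}
Section~\ref{sec:philosophy} considers what the results say about the two
calculi as accounts of reasoning with rules. The proofs have not been
mechanized.

The closest precedent is in logic programming. There $\neg\neg t\to t$ is a
familiar way of writing a choice rule (see~\cite{LTT}), and strong equivalence
is equivalence in the logic of here-and-there~\cite{LPV}. De Jongh and
Hendriks~\cite{dJH} proved that the logic of weak excluded middle is the
weakest intermediate logic that captures strong equivalence of programs. Our
results on intermediate logics for $k=1$ are the counterpart of their theorem
for \klone. The main contribution here concerns $k>1$, and above all
$k=\omega$. Parent, Gabbay and van der Torre~\cite{PGT} build input/output
logic on an intuitionistic base, whereas we change nothing in the calculus of
ESS. Other sources of technique are credited where they are used.

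\section{Preliminaries}

\subsection{Syntax and operational semantics}

The definitions in this subsection and the next are those of~\cite{ESS}, as
presented in~\cite{PDB}. We fix a countably infinite stock of atoms. All other
sets of atoms are finite, and \emph{sets of rules are finite unless we say
otherwise}. A rule has the form $B\must C$ or $B\may C$, where the \emph{body}
$B$ and the \emph{head} $C$ are sets of atoms; $B\anyto C$ stands for either.
An empty body is written $\top$ and an empty head $\bot$. We use $\wedge$ for
union in bodies and $\vee$ for union in heads.

A set $X$ of atoms is a \emph{model} of $R$ if $C\cap X\ne\emptyset$ whenever
$B\must C\in R$ and $B\subseteq X$. The \emph{successors} of $X$ are the
members of
\[
\nx_R(X)=\{t\notin X\mid B\anyto C\in R,\ B\subseteq X,\ t\in C\}.
\]
A \emph{trace} is a finite sequence of sets in which each set after the first
arises from the previous one by adding a successor. (Steps that add an atom
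already present make no difference, and we omit them.) The set $\out(R,A)$ of
\emph{outcomes} consists of the models of $R$ that end a trace beginning at
$A$. Thus $X$ is a model of $R$ exactly when $X\in\out(R,X)$. We write
$R\entails r$ if $\out(R,A)=\out(R\cup\{r\},A)$ for every $A$.

\subsection{The inference rules}

Fig.~\ref{fig:basic} lists the rules shared by all calculi in this paper; we
call them \emph{basic}. The remaining rule has the form
\begin{equation}\label{eq:trans}
\dfrac{\;A\may B\qquad A\wedge b\may C\ \ (\text{all }b\in B)\;}{A\may C},
\qquad B\ne\emptyset .
\end{equation}
In the \emph{original} calculus $\derives$ it is called \rn{may-trans}, and it
requires that for each $t\in C$ some imperative $A\wedge t\must b$ with
$b\in B$ has been derived. In the \emph{repaired} calculus $\derivesd$ it is
called \rn{may-trans-disj}, and it requires instead that $A\wedge t\must B$
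has been derived for each $t\in C$. We count these imperatives among the
premises. Note that $A\may\bot$ is always derivable, by \rn{may-id} and
\rn{may-so}, so allowing $B=\emptyset$ in \rn{may-trans} would add nothing.

\begin{figure}[t]
\hrule\vspace{8pt}
\centering
$\infr{must-id}{-}{A\must A}\ A\ne\emptyset\qquad
 \infr{must-si}{A\must B}{A'\must B}\ A\subseteq A'$\\[8pt]
$\infr{must-union}{A\must B\quad A\may C}{A\must B\cup C}\qquad
 \infr{quod-libet}{A\must\bot}{A\must B}$\\[8pt]
$\infr{must-trans}{A\must B\qquad A\wedge b\must C\ \ (\text{all }b\in B)}
 {A\must C}$\\[8pt]
$\infr{may-id}{-}{A\may A}\qquad
 \infr{may-si}{A\may B}{A'\may B}\ A\subseteq A'$\\[8pt]
$\infr{may-union}{A\may B\quad A\may C}{A\may B\cup C}\qquad
 \infr{may-so}{A\may B}{A\may B'}\ B'\subseteq B$\\[8pt]
$\infr{may-must}{A\must B}{A\may B}\qquad
 \infr{may-falsum}{A\wedge b\must\bot}{A\may b}$
\caption{The basic inference rules, from~\cite[Fig.~2]{ESS}}
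\label{fig:basic}
\vspace{4pt}\hrule
\end{figure}

\subsection{Intermediate logics}

Atoms also serve as propositional variables. An \emph{intermediate logic} is a
set of formulas that lies between intuitionistic logic $\IPC$ and classical
logic and is closed under modus ponens and substitution. A \emph{frame} is a
partially ordered set, and valuations on frames are upward persistent. For
$m\ge1$, the frame $F_m$ consists of a root below $m$ maximal points. We use
the following standard facts~\cite{CZ}.
\begin{itemize}
\item $\IPC$ is the logic of all finite frames. In a finite model, a point
  forces $\neg\neg\varphi$ if and only if all maximal points above it force
  $\varphi$.
\item $\KC=\IPC+(\neg p\vee\neg\neg p)$, the logic of weak excluded middle, is
  the logic of the finite frames with a greatest point.
\item Every intermediate logic $L$ has a Kripke model, its canonical model, in
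  which exactly the formulas of $L$ are forced at all points.
\end{itemize}
For $1\le k\le\omega$, let $U_k$ be the logic of the frames $F_m$ with $m$
finite and $m\le k$. For finite $k$ this is the logic of $F_k$ alone, since
maximal points can be duplicated. The logic $U_1$ is here-and-there, $\HT$,
the greatest non-classical intermediate logic. The logic $U_\omega$ is $\BD$,
the logic of frames of depth at most two.

\section{The Partition Transitivity Rules}
\label{sec:rules}

The repaired side condition treats the set $B$ of intermediaries as a whole,
while the original one cuts it into singletons. We interpolate by limiting the
number of pieces. Throughout, $1\le k\le\omega$, and ``at most $\omega$'' means
``any finite number of''.

\begin{definition}
The rule \rn{may-trans}$_k$ is~\eqref{eq:trans} with the following side
condition: for every $t\in C$ and every partition of $B$ into at most $k$
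non-empty blocks, $A\wedge t\must D$ has been derived for some block $D$. We
write $\vdash_k$ for derivability by the basic rules and \rn{may-trans}$_k$.
\end{definition}

\begin{proposition}\label{prop:ends}
We have ${\vdash_1}={\derivesd}$ and ${\vdash_\omega}={\derives}$. If
$k\le l$, then ${\vdash_l}\subseteq{\vdash_k}$.
\end{proposition}

\begin{proof}
Only the second equality needs an argument. The side condition for
$k=\omega$, applied to the partition into singletons, gives the original one.
Conversely, suppose that $A\may B$ and $A\wedge t\must b$ are derivable, and
let $D$ be the block containing $b$ in a given partition. Then
$A\wedge t\may D$ follows by \rn{may-si} and \rn{may-so}, and
$A\wedge t\must D$ by \rn{must-union}.
\end{proof}

The side condition is a statement about colourings. A \emph{hypergraph}
$H=(V,E)$ has a finite non-empty set $V$ of vertices and a set $E$ of
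non-empty subsets of $V$, its edges. A set of vertices is \emph{independent}
if it includes no edge. The hypergraph is \emph{$k$-colourable} if $V$ can be
covered by, equivalently partitioned into, at most $k$ independent sets. We
take vertices to be atoms other than $c$, and put
\[
R_H=\{\top\may V\}\cup\{v\may c\mid v\in V\}\cup\{c\must e\mid e\in E\}.
\]
Writing $K_m$ for the complete graph on $m$ vertices, we have $R_0=R_{K_2}$.

\section{Soundness}
\label{sec:soundness}

\subsection{Rules as formulas}

\begin{definition}[Translation]
Let $\st(\varphi)$ abbreviate $\neg\neg\varphi\to\varphi$, and put
\[
(B\may C)^*=\textstyle\bigwedge B\to\bigwedge_{t\in C}\st(t),\qquad
(B\must C)^*=(B\may C)^*\wedge\bigl(\bigwedge B\to\bigvee C\bigr).
\]
For an intermediate logic $L$, we write $R\vdash_L r$ if
$(\bigwedge_{q\in R}q^*)\to r^*$ belongs to $L$, and say that $L$
\emph{induces} $\vdash_L$. For infinite $R$, $R\vdash_L r$ means that this
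holds for a finite subset of $R$.
\end{definition}

The conjunction of the translations of $R_H$ is equivalent in $\IPC$ to
\[
\alpha_H=\bigwedge_{v\in V}\st(v)\ \wedge\ \bigwedge_{v\in V}(v\to\st(c))\
\wedge\ \bigwedge_{e\in E}\bigl(c\to\textstyle\bigvee e\bigr).
\]
Put $\gamma_H=\alpha_H\to\st(c)$, so that $R_H\vdash_L r_0$ if and only if
$\gamma_H\in L$. Define
\[
L_k=\IPC+\{\gamma_H\mid H\text{ is not $k$-colourable}\}.
\]

\begin{lemma}[Critical points]\label{lem:critical}
Suppose that a finite Kripke model refutes $\gamma_H$. Then there are a
non-maximal point $w$ and maximal points $h(v)>w$, for $v\in V$, such that
$\{v\in V\mid u\le h(v)\}$ is independent for every $u>w$.
\end{lemma}

\begin{proof}
Let $w$ be maximal among the points that force $\alpha_H$ and $\neg\neg c$ but
not $c$. Then $w$ is not a maximal point of the frame, and every $u>w$ forces
$c$. Let $v\in V$. Since $w$ forces $v\to\st(c)$, it does not force $v$. Since
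it forces $\st(v)$, it does not force $\neg\neg v$. So some maximal point
$h(v)>w$ does not force $v$. If $u>w$ and $u\le h(v)$ for all $v$ in an edge
$e$, then $u$ forces $c$ and no member of $e$, contrary to $\alpha_H$.
\end{proof}

Call a finite frame \emph{$k$-covered} if, for every non-maximal $w$, there
are at most $k$ points strictly above $w$ such that each maximal point above
$w$ is above or equal to one of them. For example, $F_m$ is $k$-covered when
$m\le k$.

\begin{proposition}\label{prop:covered}
Every $k$-covered frame validates $L_k$. Moreover, $L_\omega=\IPC$ and
$L_1=\KC$.
\end{proposition}

\begin{proof}
Suppose that a $k$-covered frame refutes $\gamma_H$. Take $w$ and $h$ from
Lemma~\ref{lem:critical}, and points $u_1,\dots,u_m>w$, with $m\le k$, as in
the definition. The independent sets $\{v\mid u_i\le h(v)\}$ cover $V$, so $H$
is $k$-colourable. This proves the first claim.

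All finite frames are $\omega$-covered, so $L_\omega=\IPC$. Those with a
greatest point are $1$-covered, so $L_1\subseteq\KC$. Conversely,
$\gamma_{K_2}\in L_1$. In the manner of~\cite{dJH}, substitute
\begin{equation}\label{eq:subst}
b:=\neg p,\qquad d:=\neg\neg p,\qquad c:=\neg p\vee\neg\neg p .
\end{equation}
Both $\alpha_{K_2}$ and $\neg\neg c$ become theorems of $\IPC$. Hence
$\neg p\vee\neg\neg p\in L_1$.
\end{proof}

In particular, the counterexample of~\cite{PDB}, read as a formula,
axiomatizes $\KC$.

\subsection{Soundness of the calculi}

\begin{theorem}[Soundness]\label{thm:sound}
If $R\vdash_k r$, then $R\vdash_{L_k}r$.
\end{theorem}

\begin{proof}
We check that the translated premises of each inference imply its translated
conclusion. For the basic rules this holds in $\IPC$. The identity rules use
$t\to\st(t)$, and \rn{may-falsum} uses $\neg b\to\st(b)$. The rule
\rn{must-trans} is disjunction elimination, and \rn{quod-libet} is \emph{ex
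falso}. The other basic rules only strengthen antecedents, form or project
conjunctions, and weaken disjunctions.

Consider an instance of \rn{may-trans}$_k$, and fix $t\in C$. Let $H$ be a
copy of the hypergraph on $B$ whose edges are the non-empty $D\subseteq B$ for
which $A\wedge t\must D$ is a premise. By the side condition, $H$ is not
$k$-colourable. Under the hypothesis $\bigwedge A$, the premises give $\st(b)$
and $b\to\st(t)$ for all $b\in B$, and $t\to\bigvee D$ for all edges $D$.
These formulas make up the antecedent of a substitution instance of $\gamma_H$
whose consequent is $\st(t)$.
\end{proof}

\section{Completeness}

\subsection{Forks}
\label{sec:forks}

A \emph{fork} with $m\ge1$ branches is a tuple $\Phi=(T;X_1,\dots,X_m)$ of
sets of atoms with $T\subseteq X_i$ for all $i$. We regard it as a Kripke
model on $F_m$, with $T$ at the root. It \emph{satisfies} a rule if the root
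forces the translation of that rule. Maximal points force every $\st(t)$, and
the root fails to force $\st(t)$ exactly when
$t\in(\bigcap_iX_i)\setminus T$. Hence $\Phi$ satisfies all rules of $R$ if
and only if
\begin{equation}\label{eq:fork}
T,X_1,\dots,X_m\text{ are models of }R
\quad\text{and}\quad
\nx_R(T)\cap X_1\cap\dots\cap X_m=\emptyset .
\end{equation}
In particular, $(X;X)$ satisfies $R$ exactly when $X$ is a model of $R$.

In this subsection, ``derivable'' means derivable from $R$ in $\vdash_k$, and
$Z$ is the union of the heads of $R$. The next lemma needs only basic rules.
Parts (a) and (b) are from~\cite[Lemmas 20 and 21]{PDB}. Part (c) shows that a
permission may be proved by cases, with no side condition, when the cases are
supplied by an imperative.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item $A\may\nx_R(A)$ is derivable.
\item If $A\may D$ is derivable and $A\must D$ is not, then $R$ has a model
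  $X\supseteq A$ with $X\cap D=\emptyset$.
\item If $A\must B$ is derivable, and so is $A\wedge b\may t$ for every
  $b\in B$, then $A\may t$ is derivable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $B\anyto C\in R$ with $B\subseteq A$ gives $A\may C\setminus A$ by
\rn{may-must} (if needed), \rn{may-si} and \rn{may-so}. Join these and
$A\may\bot$ by \rn{may-union}.

(b) Let $X$ be maximal such that $A\subseteq X\subseteq A\cup Z$ and
$X\must D$ is not derivable. By \rn{may-si}, $X\may D$ is derivable. An atom
$t\in X\cap D$ would give $X\must t$ by \rn{must-id} and \rn{must-si}, and
then $X\must D$ by \rn{must-union}. So $X\cap D=\emptyset$. Suppose that $X$
violates $B\must C\in R$. Then $X\must C$ is derivable, and by maximality so
is $X\wedge t\must D$ for every $t\in C$. Now \rn{must-trans}, or
\rn{quod-libet} if $C=\emptyset$, gives $X\must D$, a contradiction.

(c) If $B=\emptyset$, use \rn{quod-libet} and \rn{may-must}. Otherwise let
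$b\in B$. From $A\must B$ we get $A\wedge b\may B$, and hence
$A\wedge b\may B\cup\{t\}$ by \rn{may-union}. We also have $A\wedge b\must b$.
As $b\in B$, \rn{must-union} gives $A\wedge b\must B\cup\{t\}$. Then
\rn{must-trans} gives $A\must B\cup\{t\}$, and $A\may t$ follows by
\rn{may-must} and \rn{may-so}.
\end{proof}

The following proof takes the successors as intermediaries, as in~\cite{PDB}.
Where the side condition fails, the offending partition supplies the branches
of a countermodel.

\begin{theorem}[Completeness for forks]\label{thm:forks}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $R\vdash_k r$;
\item $R\vdash_{L_k}r$;
\item every fork with at most $k$ branches that satisfies $R$ satisfies $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sound} gives (i)$\Rightarrow$(ii), and
Proposition~\ref{prop:covered} gives (ii)$\Rightarrow$(iii). For
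(iii)$\Rightarrow$(i), suppose that $r=A\anyto C$ is not derivable.

If $A\may C$ is derivable, then $r$ is an imperative.
Lemma~\ref{lem:basic}(b) gives a model $X\supseteq A$ disjoint from $C$, and
$(X;X)$ satisfies $R$ but not $r$.

Otherwise, by \rn{may-union}, there is $t\in C$ such that $A\may t$ is not
derivable. Let $T$ be maximal such that $A\subseteq T\subseteq A\cup Z$ and
$T\may t$ is not derivable, and put $S=\nx_R(T)$. Then $t\notin T$, by
\rn{may-id} and \rn{may-so}. By maximality, $T\wedge b\may t$ is derivable for
each $b\in S$. It follows that $T$ is a model of $R$. Indeed, if $T$ violated
$B\must D\in R$, then $D\subseteq S$ and $T\must D$ would be derivable, so
Lemma~\ref{lem:basic}(c) would give $T\may t$.

We claim that $S=D_1\cup\dots\cup D_m$ for some finite $m$ with $1\le m\le k$,
where no $T\wedge t\must D_i$ is derivable. If $S=\emptyset$, take $m=1$: the
imperative $T\wedge t\must\bot$ would give $T\may t$ by \rn{may-falsum}. If
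$S\ne\emptyset$, then $T\may S$ and all $T\wedge b\may t$ with $b\in S$ are
derivable, while $T\may t$ is not. So the side condition of
\rn{may-trans}$_k$ fails for some partition of $S$, which proves the claim.

Each $T\wedge t\may D_i$ follows from $T\may S$. By Lemma~\ref{lem:basic}(b),
there are models $X_i\supseteq T\cup\{t\}$ with $X_i\cap D_i=\emptyset$. No
member of $S$ lies in all the $X_i$, so $(T;X_1,\dots,X_m)$ satisfies $R$
by~\eqref{eq:fork}. Its root forces $\bigwedge A$ and $\neg\neg t$ but not
$t$, so it does not satisfy $r$.
\end{proof}

\begin{corollary}[Intuitionistic completeness]\label{cor:ipc}
For every set $R$ of rules, finite or infinite,
\[
R\derives r\iff R\vdash_{\IPC}r,
\qquad\qquad
R\derivesd r\iff R\vdash_{\KC}r .
\]
\end{corollary}

\begin{proof}
For finite $R$, combine Theorem~\ref{thm:forks} with
Propositions~\ref{prop:ends} and~\ref{prop:covered}. Each of the four
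relations holds for an infinite $R$ exactly when it holds for a finite subset.
\end{proof}

\begin{corollary}[Colourings]\label{cor:colour}
$R_H\vdash_k r_0$ if and only if $H$ is not $k$-colourable. Hence
${\vdash_1}\supsetneq{\vdash_2}\supsetneq\dots\supsetneq{\vdash_\omega}$.
\end{corollary}

\begin{proof}
If $H$ is not $k$-colourable, then $\gamma_H\in L_k$, and
Theorem~\ref{thm:forks} applies. If $D_1,\dots,D_m$ partition $V$ into
independent sets, then the fork with root $\emptyset$ and branches
$\{c\}\cup(V\setminus D_i)$ satisfies $R_H$ but not $r_0$. For finite $k$, the
graph $K_{k+1}$ separates $\vdash_k$ from $\vdash_{k+1}$.
\end{proof}

\subsection{Dilemmas}
\label{sec:dilemmas}

We now describe $\vdash_k$ in the operational vocabulary of ESS.

\begin{definition}[Dilemmas]
A \emph{dilemma} of $R$ from $A$, with $m\ge1$ alternatives, is a tuple
$(T;X_1,\dots,X_m)$ such that $T\in\out(R,A)$, every $X_i$ is in $\out(R,T)$,
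and no member of $\nx_R(T)$ belongs to all the $X_i$. The set of those with at
most $k$ alternatives is $\dil_k(R,A)$.
\end{definition}

At $T$ the agent has met all obligations and can still reach each $X_i$, but
any further act rules out at least one of them. The case $m=1$ is degenerate.
The first step of a trace from $T$ to $X_1\ne T$ adds a successor of $T$ that
lies in $X_1$, so
\begin{equation}\label{eq:one}
\dil_1(R,A)=\{(T;T)\mid T\in\out(R,A)\}.
\end{equation}

\begin{example}\label{ex:dilemma}
The tuple $(\emptyset;\{b,c\},\{c,d\})$ is a dilemma of $R_0$ from
$\emptyset$, since the first act has to be $b$ or $d$. It is not a dilemma of
$R_0\cup\{r_0\}$, under which the agent can do $c$ first and decide later.
\end{example}

Part (a) of the next lemma is a variant of~\cite[Lemma 19]{PDB}.

\begin{lemma}\label{lem:reach}
Let $X$ be a model of $R$ and $A\subseteq X$.
\begin{enumerate}[label=(\alph*)]
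\item There is $T\in\out(R,A)$ such that $T\subseteq X$ and $(T;X)$ satisfies
  $R$.
\item $X\in\out(R,A)$ if and only if no fork $(T;X)$ with
  $A\subseteq T\subsetneq X$ satisfies $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Starting from $A$, add successors that lie in $X$ for as long as possible.
The resulting set $T$ has no successor in $X$. It is a model, because the head
of an imperative violated by $T$ would meet $X$ in a successor of $T$.

(b) A trace from $A$ to $X$ must leave any $T$ with
$A\subseteq T\subsetneq X$. The atom added when it first does so lies in
$\nx_R(T)\cap X$. Conversely, if there is no such fork, the set $T$ from (a)
equals $X$.
\end{proof}

\begin{theorem}[Operational completeness]\label{thm:dilemmas}
Let $R$ and $R'$ be finite sets of rules. Each derives all members of the
other in $\vdash_k$ if and only if $\dil_k(R,A)=\dil_k(R',A)$ for every $A$.
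In particular,
\[
R\derives r\iff
\dil_\omega(R,A)=\dil_\omega(R\cup\{r\},A)\text{ for every }A .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:forks}, $R$ and $R'$ are interderivable exactly when they
are satisfied by the same forks with at most $k$ branches.

Suppose that they are. Then they have the same models and, by
Lemma~\ref{lem:reach}(b), the same outcomes. By~\eqref{eq:fork}, a dilemma of
$R$ from $A$ is a fork that satisfies $R$ and has $T\in\out(R,A)$ and
$X_i\in\out(R,T)$ for all $i$. So $\dil_k(R,A)=\dil_k(R',A)$.

Conversely, suppose that these sets agree for every $A$. By~\eqref{eq:one},
$R$ and $R'$ have the same outcomes, and hence the same models. Assume that a
fork $(T;X_1,\dots,X_m)$ with $m\le k$ satisfies $R$ but not $R'$.
By~\eqref{eq:fork}, some $t\in\nx_{R'}(T)$ lies in every $X_i$.
Lemma~\ref{lem:reach}(a), applied to $R'$, gives sets $Y_i\subseteq X_i$ with
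\[
Y_i\in\out(R',T\cup\{t\})\subseteq\out(R',T)=\out(R,T).
\]
We have $T\in\out(R,T)$, and no member of $\nx_R(T)$ lies in all the $Y_i$,
since none lies in all the $X_i$. So $(T;Y_1,\dots,Y_m)\in\dil_k(R,T)$. This
tuple is not in $\dil_k(R',T)$, because every $Y_i$ contains $t$. That is a
contradiction, and the same argument applies with $R$ and $R'$ exchanged.
\end{proof}

\section{The Intermediate Logics of the Calculi}
\label{sec:intermediate}

\subsection{The logics that induce a given calculus}

We first show that rules can detect whether $F_m$ is a frame for a logic. The
argument follows the usual one for Jankov formulas; see~\cite[Ch.~9]{CZ}. Let
$V$ be the vertex set of $K_m$, and put $Q_m=R_{K_m}\cup\{V\must\bot\}$.

\begin{lemma}\label{lem:jankov}
Let $L$ be an intermediate logic and $m\ge1$. If $Q_m\nvdash_L r_0$, then
$F_m$ validates $L$.
\end{lemma}

\begin{proof}
The canonical model of $L$ has a point $w$ that forces $\alpha_{K_m}$,
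$\neg\bigwedge V$ and $\neg\neg c$, but not $c$. Name the maximal points of
$F_m$ by the members of $V$. A point $u\ge w$ that does not force $c$ forces
no member of $V$; let $\pi(u)$ be the root of $F_m$. A point $u\ge w$ that
forces $c$ forces one of any two members of $V$, but not all of $V$. So it
omits exactly one $v\in V$; let $\pi(u)=v$.

If $\pi(u)=v$, then all points above $u$ force $c$ and $V\setminus\{v\}$, and
so are also mapped to $v$. Thus $\pi$ preserves order, and $\pi(u)=v$ exactly
when $u$ forces $c\wedge\neg v$. Suppose that $\pi(u)$ is the root, and let
$v\in V$. Then $u$ forces $\st(v)$ but not $v$, so some $u'\ge u$ forces
$\neg v$. As $u'$ forces $\neg\neg c$, some $u''\ge u'$ forces $c$, and
$\pi(u'')=v$. Hence $\pi$ is a p-morphism onto $F_m$.

Given a valuation on $F_m$, define a substitution $\sigma$ as follows. If the
root forces $p$, let $\sigma(p)=\top$. Otherwise let $\sigma(p)$ be the
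disjunction of the formulas $c\wedge\neg v$ for which the point $v$ forces
$p$. Then a point $u\ge w$ forces $\sigma(p)$ exactly when $\pi(u)$ forces
$p$. Since $\pi$ is a p-morphism, the same holds for all formulas. If
$\varphi\in L$, then $w$ forces $\sigma(\varphi)$, so the root of $F_m$ forces
$\varphi$.
\end{proof}

\begin{theorem}[Intervals]\label{thm:interval}
Let $L$ be an intermediate logic.
\begin{enumerate}[label=(\alph*)]
\item ${\vdash_k}\subseteq{\vdash_L}$ if and only if $L_k\subseteq L$.
\item ${\vdash_L}\subseteq{\vdash_k}$ if and only if $L\subseteq U_k$.
\end{enumerate}
Thus $L$ induces the original calculus exactly when $L\subseteq\BD$, and the
repaired calculus exactly when $\KC\subseteq L\subseteq\HT$.
\end{theorem}

\begin{proof}
(a) If $L_k\subseteq L$, use Theorem~\ref{thm:sound}. If
${\vdash_k}\subseteq{\vdash_L}$, then Corollary~\ref{cor:colour} puts every
axiom $\gamma_H$ of $L_k$ into $L$.

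(b) If $L\subseteq U_k$ and $R\vdash_L r$, then condition (iii) of
Theorem~\ref{thm:forks} holds. Conversely, let
${\vdash_L}\subseteq{\vdash_k}$, and let $m\le k$ be finite. The fork with
root $\emptyset$ and branches $\{c\}\cup(V\setminus\{v\})$, for the $m$
vertices $v$ of $K_m$, satisfies $Q_m$ but not $r_0$. So $Q_m\nvdash_k r_0$,
hence $Q_m\nvdash_L r_0$, and Lemma~\ref{lem:jankov} applies.
\end{proof}

\begin{example}
Let $k$ be finite. The finite trees with branching at most $k$ are $k$-covered
and include $F_k$. So their logic, studied by Gabbay and de Jongh~\cite{GdJ},
induces $\vdash_k$. The same holds for the finite rooted frames with at most
$k$ maximal points, whose logics generalize weak excluded middle~\cite{ST}.
Medvedev's logic of finite problems is the logic of the frames of non-empty
subsets of a finite set under reverse inclusion. These frames are $2$-covered,
since a set with at least two elements splits into two non-empty parts, and
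$F_2$ is among them. So Medvedev's logic induces $\vdash_2$.
\end{example}

\subsection{Between the two calculi}

Colourings have been used to refute finite axiomatizability in modal
logic~\cite{Hughes}, and homomorphisms of graphs and hypergraphs to study
lattices of logics and of Horn classes~\cite{Prenosil,HJ}. The formulas
$\gamma_H$ make both methods available here.

A \emph{homomorphism} $H\to G$ is a map of vertices under which no edge of $H$
has an independent image. Let $G$ be a hypergraph with vertex set $Y$, at
least one edge, and no singleton edge. The frame $W_G$ consists of $Y$ and the
non-empty independent sets of $G$, ordered by reverse inclusion. Its root is
$Y$, which is not independent, and its maximal points are the singletons.

\begin{lemma}\label{lem:hom}
Let $G$ be as above.
\begin{enumerate}[label=(\alph*)]
\item If $l\ge2$ and $G$ is $l$-colourable, then $W_G$ is $l$-covered.
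\item If $H$ is not $2$-colourable, then $W_G$ refutes $\gamma_H$ if and only
  if there is a homomorphism $H\to G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the root, use the colour classes. Every other non-maximal point splits
into two non-empty independent sets.

(b) Let $g\colon H\to G$ be a homomorphism. Let a point $u$ force $v$ when
$g(v)\notin u$, and let it force $c$ when $u\ne Y$. A point forces $v$ exactly
when all singletons above it do, so $\st(v)$ holds everywhere. The root forces
no $v$, so $v\to c$ holds everywhere. A point that forces $c$ is independent,
so for each edge $e$ of $H$ it omits a member of $g[e]$, and therefore forces
$\bigvee e$. Thus the root forces $\alpha_H$. It also forces $\neg\neg c$ but
not $c$.

Conversely, suppose that $W_G$ refutes $\gamma_H$. Take $w$ and $h$ from
Lemma~\ref{lem:critical}, and write $h(v)=\{g(v)\}$. Then $g$ takes values in
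$w$, and $g^{-1}[u]$ is independent for every $u>w$. If $w\ne Y$, splitting
$w$ into two non-empty parts would give a $2$-colouring of $H$. So $w=Y$.
Every independent set of $G$ then has an independent preimage, which means
that $g$ is a homomorphism.
\end{proof}

For finite $k,N\ge1$, let $G(k,N)$ have $(k+1)N$ vertices, with all subsets of
size $N+1$ as edges. Its independent sets are those of size at most $N$. So it
is $(k+1)$-colourable but not $k$-colourable.

\begin{lemma}\label{lem:divide}
If there is a homomorphism $G(k,N)\to G(k,M)$, then $M$ divides $N$.
\end{lemma}

\begin{proof}
The preimage of each $M$-element set is independent, and so has at most $N$
elements. Each vertex of $G(k,M)$ lies in a fraction $1/(k+1)$ of the
$M$-element sets, so these preimages have average size $N$. Hence they all
have size $N$. Comparing two $M$-element sets that differ in a single vertex
shows that all fibres have the same size, which must be $N/M$.
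\end{proof}

\begin{theorem}[Finite axiomatizability]\label{thm:nfa}
The least intermediate logic that induces $\vdash_k$ is finitely axiomatizable
if and only if $k=1$ or $k=\omega$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:forks} and~\ref{thm:interval} this logic is $L_k$, and
Proposition~\ref{prop:covered} settles $k=1$ and $k=\omega$. Let
$2\le k<\omega$, and suppose that $L_k$ is finitely axiomatizable. Then it is
axiomatized by finitely many formulas $\gamma_{H_i}$, where no $H_i$ is
$k$-colourable. Let $N\ge1$ bound the numbers of vertices of the $H_i$, and
put $G=G(k,N)$. Each $H_i$ has an edge, and every image of that edge in $G$ is
independent. So there is no homomorphism $H_i\to G$, and $W_G$ validates $L_k$
by Lemma~\ref{lem:hom}(b). But $\gamma_G\in L_k$, and the same lemma, applied
to the identity map, shows that $W_G$ refutes $\gamma_G$.
\end{proof}

\begin{theorem}[Between consecutive levels]\label{thm:continuum}
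\begin{enumerate}[label=(\alph*)]
\item Every intermediate logic $L$ satisfies
  ${\vdash_L}\subseteq{\vdash_2}$ or ${\vdash_1}\subseteq{\vdash_L}$.
\item For every finite $k\ge2$, there are $2^{\aleph_0}$ distinct relations
  $\vdash_L$ with ${\vdash_{k+1}}\subseteq{\vdash_L}\subseteq{\vdash_k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $Q_2\nvdash_L r_0$, then $L\subseteq U_2$ by Lemma~\ref{lem:jankov}.
Otherwise $L$ contains $\alpha_{K_2}\wedge\neg(b\wedge d)\to\st(c)$. The
substitution~\eqref{eq:subst} also turns $\neg(b\wedge d)$ into a theorem of
$\IPC$, so $\KC\subseteq L$. In both cases Theorem~\ref{thm:interval} applies.

(b) For a set $P$ of primes, let $L(P)$ be the logic of $F_k$ together with
the frames $W_{G(k,q)}$ for $q\in P$. All these frames are $(k+1)$-covered, so
$L_{k+1}\subseteq L(P)\subseteq U_k$. By Theorem~\ref{thm:interval},
$\vdash_{L(P)}$ lies in the required range. Let $p$ be prime. The formula
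$\gamma_{G(k,p)}$ is valid in $F_k$, since it belongs to $L_k$. By
Lemmas~\ref{lem:hom}(b) and~\ref{lem:divide}, it is refuted in $W_{G(k,q)}$
exactly when $q=p$. Hence $R_{G(k,p)}\vdash_{L(P)}r_0$ if and only if
$p\notin P$, and different sets $P$ give different relations.
\end{proof}

\section{Consequences for Bounded Repairs and for \kltwo}
\label{sec:consequences}

\subsection{Bounded repairs}

For formulas, the passage from $\IPC$ to $\KC$ takes one axiom in one
variable. For rules, \rn{may-trans-disj} uses arbitrarily many premises. This
cannot be avoided, even if the aim is only to reach some $\vdash_k$ with $k$
finite. We use the closure method applied to database dependencies
in~\cite{CFP}.

\begin{theorem}[No bounded repair]\label{thm:bounded}
Let $k,N\ge1$ be finite. Extend the original calculus by every inference from
$Q$ to $r$ such that $|Q|\le N$ and $Q\entails r$. The extended calculus does
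not derive $r_0$ from $R_{G(k,N)}$, although $R_{G(k,N)}\vdash_k r_0$.
\end{theorem}

\begin{proof}
The last claim is an instance of Corollary~\ref{cor:colour}. Let $V$ be the
vertex set of $G(k,N)$, and put $R=R_{G(k,N)}$. A set $X$ is a model of $R$
exactly when $c\notin X$ or $|V\setminus X|\le N$. Call a rule \emph{bad} if
its body is empty and its head contains $c$. Let $\Gamma$ consist of the rules
$r$ that are not bad and satisfy $R\vdash_1r$. Then $R\subseteq\Gamma$ and
$r_0\notin\Gamma$, so it suffices to show that $\Gamma$ is closed under the
extended calculus. By Theorem~\ref{thm:forks}, if $R\vdash_1r$, then every
model of $R$ is a model of $r$.

Let $\Phi$ have root $\emptyset$ and branches $\{c\}\cup(V\setminus\{v\})$ for
$v\in V$. All these sets are models of $R$, and the branches intersect in
$\{c\}$. By~\eqref{eq:fork}, a rule $r$ with $R\vdash_1r$ is satisfied by
$\Phi$ exactly when it is not bad. So $\Gamma$ is the intersection of
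$\{r\mid R\vdash_1r\}$ with the set of rules satisfied by $\Phi$. Both sets
are closed under the original calculus.

Now let $Q\subseteq\Gamma$, $|Q|\le N$ and $Q\entails r$. By
Theorem~\ref{thm:dilemmas} and~\eqref{eq:one} we have $Q\vdash_1r$, and hence
$R\vdash_1r$. From each body in $Q$ that meets $V$, choose a member of $V$.
Let $T$ be $V$ with the chosen atoms removed. Both $T$ and $T\cup\{c\}$ are
models of $R$, and so of $Q$. A rule of $Q$ whose body is included in $T$ has
empty body, so its head does not contain $c$. Thus $(T;T\cup\{c\})$ satisfies
$Q$, and therefore $r$. This fork satisfies no bad rule, so $r\in\Gamma$.
\end{proof}

In particular, completeness is lost if the number $|B|$ of intermediaries in
\rn{may-trans-disj} is bounded by some $n$. Such an instance can be replaced
by sound inferences with at most $n+2$ premises, one for each atom of $C$,
followed by \rn{may-union}.

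\subsection{\kltwo}

In \kltwo, rules are built from literals $a$ and $\mathord{\sim}a$, which the
notions of \klone{} treat as atoms. Write $\bar\ell$ for the complement of
$\ell$. The original calculus of \kltwo{} extends $\derives$ by the axioms
$a\wedge\mathord{\sim}a\must\bot$ and the inference from
$A\wedge\ell\must\bot$ to $A\must\bar\ell$. The outcomes of $R$ are its
\klone{} outcomes after an infinite set of auxiliary imperatives has been
added, and entailment is again preservation of outcomes. We need only the fact
that the auxiliary set is determined by the imperatives of $R$;
see~\cite[\S4]{ESS} and~\cite[\S8.1]{PDB}. Whether this calculus is complete
for finite sets of rules was left open in~\cite[Remark 32]{PDB}.

\begin{proposition}
In \kltwo, $R_0$ entails $r_0$, but the original calculus does not derive
$r_0$ from $R_0$.
\end{proposition}

\begin{proof}
Adding $r_0$ changes neither the auxiliary rules nor the models, so no outcome
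is lost. Suppose that an outcome $X$ is reached with the help of $r_0$. Then
$c\in X$, so $X$ contains $b$ or $d$. Add that atom first, if it is absent,
using $\top\may b\vee d$. Then repeat the trace, skipping atoms already
present and using $b\may c$ or $d\may c$ in place of $r_0$. This reaches $X$
without $r_0$.

For non-derivability, let $\Phi=(\emptyset;\{b,c\},\{c,d\})$, and let $\theta$
be the formula $c\to b\vee d$. Let $\Gamma$ consist of the permissives
satisfied by $\Phi$, together with the imperatives $B\must C$ satisfied by
$\Phi$ for which $\theta\wedge\bigwedge B$ classically implies $\bigvee C$. In
this last condition, $\sim$ is read as negation. The set $\Gamma$ contains
$R_0$ and the new axioms, and omits $r_0$. It is closed under $\derives$:
satisfaction by $\Phi$ is preserved by Theorem~\ref{thm:forks}, and the five
basic rules that conclude an imperative preserve the classical condition.

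Finally, let $A\wedge\ell\must\bot\in\Gamma$, so that
$\theta\wedge\bigwedge A$ classically implies $\bar\ell$. For each of the
three sets $X$ of $\Phi$, the literals classically implied by
$\theta\wedge\bigwedge X$ are just the members of $X$. So $A\subseteq X$
implies $\bar\ell\in X$. Hence $\Phi$ satisfies $A\must\bar\ell$, and this
rule is in $\Gamma$.
\end{proof}

\section{Philosophical Significance}
\label{sec:philosophy}

ESS understand a rule as a procedure, and count it as a consequence when
adopting it changes nothing. That criterion depends on when two procedures are
to count as the same. One may compare only their possible results, or also the
points at which they require a decision. The distinction is familiar from the
theory of processes~\cite{vG}, where doing $c$ and then choosing is
distinguished from choosing between two courses of action that both involve
$c$.

Theorem~\ref{thm:dilemmas} shows that the semantics of ESS makes the first
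comparison, while their calculus makes a precise version of the second. Under
$R_0$, an agent has to perform one of the acts that license $c$ before
performing $c$. Adopting $r_0$ creates no new outcome, as~\cite{PDB} showed,
but it lets the agent perform $c$ with the choice of its ground still open
(Example~\ref{ex:dilemma}). A reader who regards only completed packages of
acts as significant should adopt the repair. A reader who also wants inference
to preserve dilemmas should keep the original calculus, which for finite sets
of rules derives everything that this requirement allows. Which reading is
closer to Kant is an interpretive matter that the theorems do not decide.

\section{Conclusion}

The original calculus of \klone{} has two exact semantics. It is a fragment of
intuitionistic logic, and on finite sets of rules it is the calculus of
preservation of dilemmas. The disjunctive repair adds weak excluded middle on
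the first description, and forgets everything except outcomes on the second.
The calculi between them correspond to bounds on the number of alternatives,
and only at the two ends is the least inducing logic finitely axiomatizable.
We have not classified all the relations $\vdash_L$. In particular, we do not
know whether each of them is induced by the logic of a class of finite frames.

\end{document}
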